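# Nearly Tight Iteration Bounds for Random Features Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Avron, Clarkson and Woodruff precondition the kernel ridge regression system $(K+\lambda I)c=y$ with $ZZ^T+\lambda_pI$, where $Z$ holds $s$ random features of $n$ points. They proved fast convergence for TensorSketch features and $\lambda_p=\lambda$. Most of their experiments use random Fourier features, where a larger $\lambda_p$ often did better, and they left the analysis of that choice open.

For random Fourier features we determine the worst-case number of conjugate gradient iterations, up to powers of $\log n$, for all $1\le\lambda\le\lambda_p$ and $s\le M=n/\lambda$. We assume exact arithmetic and relative accuracy $1/n$. For each $n$, one shift-invariant kernel on equispaced points is extremal for all of these parameters. With $\lambda_p=\lambda$ the count is not monotone in $s$. It rises from the unpreconditioned value $M^{1/3}$ to $M^{5/9}$, and returns to $M^{1/3}$ only at $s=M^{2/3}$. With $\lambda_p=n/s$ it is $\min\{M^{1/3},\sqrt{M/s}\}$. This is optimal among preconditioners that are scalar on the orthogonal complement of the features. We also prove matching lower bounds for the Gaussian kernel on the line when $\lambda\ge n^{2/3}$, $s\ge\sqrt M$ and $\lambda_p\le n/s$.

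## 1 Introduction

*Kernel ridge regression* fits a function $f(x)=\sum_i c_ik(x_i,x)$ to training pairs $(x_1,y_1),\dots,(x_n,y_n)$. For a ridge parameter $\lambda>0$, the coefficients solve

$$(K+\lambda I)c=y,\qquad K_{ij}=k(x_i,x_j).\tag{1}$$

When $n$ is large, this dense system is usually solved iteratively.

Avron, Clarkson and Woodruff [3] proposed to use preconditioned conjugate gradients (PCG) with the preconditioner $ZZ^T+\lambda I$. Here $Z\in\mathbb R^{n\times s}$ is a matrix of random features with $\mathbb E[ZZ^T]=K$. For the polynomial kernel of fixed degree and TensorSketch, they showed that $O(s_\lambda(K)^2)$ features give accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations with constant probability. The quantity $s_\lambda(K)=\operatorname{Tr}(K(K+\lambda I)^{-1})$ is the statistical dimension.

Their experiments go beyond this theorem in two ways. First, most of them use the Gaussian kernel with random Fourier features [12]. Second, they try the preconditioner

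$$ZZ^T+\lambda_pI,\qquad \lambda_p\ge\lambda.\tag{2}$$

On MNIST, for example, $\lambda_p=10\lambda$ lowers the iteration count from 85 to 37. They pose the analysis of (2) as future work [3, Section 6.3].

We ask how many iterations (2) needs with random Fourier features, and how much the best choice of $\lambda_p$ can save.

### 1.1 Contributions

Assume $k(x,x)=1$, $1\le\lambda\le\lambda_p$ and $1\le s\le n/\lambda$. Put

$$M=\frac n\lambda,\qquad N=\frac Ms,\qquad \rho=\frac{\lambda_p}{\lambda},\qquad a=\min\Big\{s,\sqrt{1+N/\rho}\Big\}.$$

We show that, in exact arithmetic and up to powers of $\log n$, the worst-case number of iterations to relative accuracy $1/n$ is

$$\Phi=\min\Big\{a^{2/3}M^{1/3},\ a\sqrt{N+\rho}\Big\}.\tag{3}$$

The upper bound (Theorem 1) holds for all datasets and all independent, bounded, unbiased features. The lower bound (Theorem 3) uses random Fourier features, a kernel and dataset that depend only on $n$, and responses drawn from the associated Gaussian process model. Two cases of (3) are as follows.

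| Number of features | $\lambda_p=\lambda$ | $\lambda_p=n/s$ |
|---|---|---|
| $1\le s\le M^{1/3}$ | $s^{2/3}M^{1/3}$ | $M^{1/3}$ |
| $M^{1/3}\le s\le M^{1/2}$ | $M^{2/3}s^{-1/3}$ | $\sqrt{M/s}$ |
| $M^{1/2}\le s\le M$ | $M/s$ | $\sqrt{M/s}$ |

Without a preconditioner, the same example takes about $M^{1/3}$ iterations. We draw three conclusions.

- **Adding features can hurt.** With $\lambda_p=\lambda$ the count peaks at $M^{5/9}$, when $s=M^{1/3}$. If $M$ is a positive power of $n$ and $s=M^{\gamma}$ with $0<\gamma<2/3$, preconditioning increases the count by a polynomial factor.

- **The ridge $\lambda_p=n/s$ is optimal in the worst case.** It removes this slowdown, and for $s\ge\sqrt M$ it replaces the count by its square root. Reweighting or truncating the features cannot gain more than a further polylogarithmic factor.

- **The iteration guarantee of [3] does not extend to the Gaussian kernel with random Fourier features.** For $\lambda\ge n^{2/3}$, $s\ge\sqrt M$ and $\lambda_p\le n/s$, that kernel already attains (3) (Theorem 8). With $\lambda_p=\lambda$, PCG can need $s_\lambda(K)^{1-o(1)}$ iterations even when $s$ exceeds any prescribed fixed power of $s_\lambda(K)$.

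### 1.2 Related Work

Cutajar et al. [7] proposed random features preconditioning independently of [3]. For the polynomial kernel, Ahle et al. [1] later constructed sketches whose size is nearly linear in the statistical dimension and polynomial in the degree.

The closest work is by Avron, Kapralov, Musco, Musco, Velingker and Zandieh [4]. They showed that about $M$ random Fourier features suffice for a constant-factor spectral approximation of $K+\lambda I$, and that this many can be necessary for the Gaussian kernel. Their lower bound does not bound the iteration count, because PCG can remove a few outlying eigenvalues cheaply. Our results bound the count itself, throughout the range $s\le M$. Lemma 2 below is their upper bound applied at a larger ridge. It readily gives the upper bound of about $\sqrt{M/s}$ at $\lambda_p=n/s$, which we do not claim as new. The windowed oscillations in our appendix are modelled on the test vector in their lower bound.

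Frangella et al. [10] and Díaz et al. [9] found experimentally that Nyström preconditioners outperform random features. Dereziński, Musco and Yang [8] treat the ridge of a Nyström preconditioner as an algorithmic parameter, and set it to a tail trace divided by the rank. The choice $n/s$ is analogous. Our lower bounds do not apply to these Nyström methods.

The treatment of outlying eigenvalues in our upper bound goes back to Jennings [11] and to Axelsson and Lindskog [5]. Spielman and Woo [13] used it to obtain a cube-root bound in terms of a trace. Carson et al. [6] illustrate the different effects of small and large outliers. General matrix-vector lower bounds, such as [2], are free to choose the hard spectrum. Here the spectrum comes from the algorithm's own random draw, and the main task is to prove that it is hard with high probability.

## 2 Preliminaries

### 2.1 Basic Definitions and Notation

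The assumptions and notation of Section 1.1 hold throughout. We also write

$$\ell=\ln n,\qquad \beta=N/\rho=\frac{n}{s\lambda_p},\qquad A=I+K/\lambda,\qquad P=I+ZZ^T/\lambda_p .$$

For a positive definite $B$, let $\|v\|_B^2=v^TBv$. The symbol $\preceq$ denotes the semidefinite order. Constants in $O$, $\Omega$ and $\Theta$ are absolute, as is the threshold in "sufficiently large $n$". A tilde hides powers of $\ell$.

### 2.2 Random Feature Maps

A *bounded feature matrix* is $Z=s^{-1/2}[z_1\cdots z_s]$, where the $z_t$ are independent, $\mathbb E[z_tz_t^T]=K$ and $\|z_t\|_2^2\le2n$.

Random Fourier features are the main example. Suppose $k(x,x')=\mathbb E\cos(\omega^T(x-x'))$ for a random frequency $\omega$. Draw independent copies $\omega_t$ of $\omega$ and independent uniform phases $\theta_t$, and set $(z_t)_i=\sqrt2\cos(\omega_t^Tx_i+\theta_t)$. In one dimension we may assume $\omega_t\ge0$, by negating both $\omega_t$ and $\theta_t$ when necessary.

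In the *Poisson model*, the number of draws is Poisson with mean $s$, and the factor $s^{-1/2}$ is unchanged. Draws in disjoint sets of frequencies are then independent. Conditioning on exactly $s$ draws recovers the original model, and this event has probability at least $1/(e\sqrt s)$. Hence every event $\mathcal E$ satisfies

$$\Pr[\mathcal E]\le e\sqrt s\;\Pr\nolimits_{\rm Poisson}[\mathcal E].\tag{4}$$

### 2.3 Conjugate Gradients and Polynomials

We run PCG on (1) from zero in exact arithmetic, producing iterates $c^{(t)}$. Let $T(\epsilon)$ be the first $t$ with $\|c^{(t)}-c\|_A\le\epsilon\|c\|_A$. This is the error measure of the theorems in [3].

Scaling the system or the preconditioner does not affect the iterates. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $P^{-1}A$, with $A$-orthonormal eigenvectors $v_i$, and put $g_i=v_i^TAc$. The optimality property of PCG is

$$\|c^{(t)}-c\|_A^2=\min_{\deg p\le t,\ p(0)=1}\ \sum_i g_i^2\,p(\mu_i)^2 .\tag{5}$$

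For $0<u<v$ and $\epsilon\le1/2$, a rescaled Chebyshev polynomial of degree $O(\sqrt{v/u}\,\ln(1/\epsilon))$ has $p(0)=1$ and $|p|\le\epsilon$ on $[u,v]$.

In the lower bounds, $y\sim\mathcal N(0,K+\lambda I)$ is independent of $Z$. Thus $y$ is a Gaussian process sample plus noise of variance $\lambda$. Conditionally on $Z$, the $g_i$ are independent centered normal variables with a common variance. Relative errors do not depend on that variance, so we take it to be 1.

## 3 An Upper Bound for Every Ridge

**Theorem 1.** *Let $Z$ be a bounded feature matrix and let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, for all $\lambda_p\ge\lambda$ and all $y$, PCG with preconditioner (2) satisfies*

$$T(\epsilon)=O\Big(\Phi\,\ln^2\frac n{\epsilon\delta}\Big).$$

We first locate the extreme eigenvalues.

**Lemma 2** (cf. [4]). *Let $\gamma=19N\ln(2n/\delta)$. With probability at least $1-\delta$, for all $\rho\ge1$, every $\mu_i$ lies between $\mu_-=(2+\gamma/\rho)^{-1}$ and $\mu_+=2\rho+\gamma$.*

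*Proof.* Put $B=K/\lambda+\gamma I$ and $R_t=B^{-1/2}z_tz_t^TB^{-1/2}/(s\lambda)$. Then $0\preceq R_t\preceq hI$ with $h=2N/\gamma$, and $\sum_t\mathbb ER_t\preceq I$. So $X_t=R_t-\mathbb ER_t$ satisfies $\|X_t\|_2\le h$ and $\sum_t\mathbb EX_t^2\preceq hI$.

For independent centered symmetric $n\times n$ matrices with these two properties, the matrix Bernstein inequality [14] states that

$$\Pr\Big[\Big\|\sum_tX_t\Big\|_2\ge u\Big]\le2n\exp\Big(-\frac{u^2/2}{h+hu/3}\Big).$$

At $u=1/2$ the right side is at most $\delta$. Outside this event, $-B/2\preceq(ZZ^T-K)/\lambda\preceq B/2$. Rearranging gives $P\preceq(2+\gamma/\rho)A$ and $A\preceq(2\rho+\gamma)P$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 2 and put $\Gamma=\ln(n/(\epsilon\delta))$.

On $\operatorname{Range}(Z)^\perp$ we have $v^TAv\ge v^TPv$, so at most $s$ eigenvalues are below 1. For $2\le L\le2M$, let $\nu$ be the number of eigenvalues above $L$. Since $P\succeq I$ and $\operatorname{Tr}(A-I)=M$, the minimax principle gives $\nu\le M/(L-1)\le 2M/L$.

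The polynomial $\prod_{\mu_i>L}(1-x/\mu_i)$ vanishes at these eigenvalues and is bounded by 1 on $[0,L]$. We can complete it to a candidate for (5) in two ways.

1. Multiply by the Chebyshev polynomial for $[\mu_-,L]$ with accuracy $\epsilon$. This adds degree $O(\sqrt{(1+\beta)L}\,\Gamma^{3/2})$.
2. Multiply by $\prod_{\mu_i<1}(1-x/\mu_i)$, whose modulus on $[1,L]$ is at most $(L/\mu_-)^s$. Then multiply by the Chebyshev polynomial for $[1,L]$ with accuracy $\epsilon(\mu_-/L)^s$. Together these add degree $O(s\sqrt L\,\Gamma)$.

The better choice gives $T(\epsilon)\le\nu+O(a\sqrt L\,\Gamma^{3/2})$. Take $L=\min\{2(M/a)^{2/3},\mu_+\}$, which lies in $[2,2M]$. If the first term is the minimum, then $\nu\le a\sqrt L$. Otherwise $\nu=0$. In both cases $a\sqrt L=O(\Phi\sqrt\Gamma)$. ∎

*Remark.* For $P=I$ all eigenvalues are at least 1. The first construction, with $\mu_-=1$ and $L=2M^{2/3}$, then gives the known bound $O(M^{1/3}\ln(1/\epsilon))$ for unpreconditioned conjugate gradients.

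## 4 A Matching Lower Bound

### 4.1 The Example

Let $J=\lfloor(n-1)/2\rfloor$ and $H=\sum_{j\le J}1/j$, so that $H=\Theta(\ell)$. Define

$$k(x,x')=\frac1H\sum_{j=1}^J\frac{\cos(j(x-x'))}{j},\qquad x_i=\frac{2\pi i}n.\tag{6}$$

A random Fourier feature for this kernel has frequency $j$ with probability $1/(jH)$.

**Theorem 3.** *Let $n$ be sufficiently large, and fix $1\le\lambda\le\lambda_p$ and $1\le s\le M$. Use the kernel and points (6), with $s$ random Fourier features and an independent $y\sim\mathcal N(0,K+\lambda I)$. Each of the following holds with probability at least $1-1/n$.*

*(a) PCG with preconditioner (2) has $T(1/n)\ge\Phi/\ell^7$.*

*(b) For every positive definite preconditioner that acts as a multiple of the identity on $\operatorname{Range}(Z)^\perp$, PCG has*

$$T(1/n)\ge\min\{M^{1/3},\sqrt N\}/\ell^3.$$

*Remark.* In (b) the preconditioner may be chosen after seeing $K$, $Z$ and $y$. The class includes every positive definite matrix $ZCZ^T+\sigma I$ with $C$ symmetric. By Theorem 1, the choice $\lambda_p=n/s$ matches (b) up to logarithms.

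*Remark.* By (5), both bounds also hold for every method whose iterates lie in the same Krylov spaces.

The proof reflects the two factors in $a\sqrt L$. A rare frequency that happens to be drawn is overweighted in $ZZ^T$, which creates a small eigenvalue. These eigenvalues are spread widely enough to require about $a$ roots of $p$ near zero. Each such root makes $p$ larger on $[1,L]$, and compensating for it costs about $\sqrt L$ further roots.

### 4.2 Analysis

We begin with a sufficient condition for a spectrum to be hard. Throughout this subsection, $n$ is sufficiently large.

**Lemma 4.** *Let $m\le n$ and $t_i\in[i,i+1/\ell]$ for $1\le i\le m$. The Lagrange basis polynomials $q_i$ for the nodes $t_1^2,\dots,t_m^2$ satisfy $|q_i(z)|=O(e^{\pi\sqrt{|z|}})$ for all $z\in\mathbb C$.*

*Proof.* We have

$$|q_i(z)|=\prod_{j\ne i}\Big|1-\frac z{t_j^2}\Big|\cdot\prod_{j\ne i}\frac{t_j^2}{|t_j-t_i|(t_j+t_i)}.$$

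The first product is at most $\prod_{j\ge1}(1+|z|/j^2)\le e^{\pi\sqrt{|z|}}$, by the product formula for $\sinh$. For the second, use $t_j\le j+1/\ell$, $t_j+t_i\ge j+i$ and $|t_j-t_i|\ge|j-i|-1/\ell$. These bound it by

$$\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}\cdot\prod_{j=1}^m\Big(\frac{1+1/(j\ell)}{1-1/(j\ell)}\Big)^2.$$

The left factor equals $2(m!)^2/((m-i)!\,(m+i)!)\le2$. The right factor is $O(1)$, since $\sum_{j\le m}1/j\le2\ell$. ∎

**Definition.** Let $1\le b\le m\le n^{2/3}$ be integers. If $b\ge2$, let $0<\alpha\le1/(256b^2)$. The *upper* and *lower windows* for $(b,m,\alpha)$ are

$$U_i=\Big[2+\frac{i^2}{b^2},\ 2+\frac{(i+1/\ell)^2}{b^2}\Big]\quad(1\le i\le m),\qquad D_i=\big[\alpha i^2,\ \alpha(i+1/\ell)^2\big]\quad(1\le i<b).$$

**Lemma 5.** *Let $X$ consist of one point from each window. If $\deg p<m$ and $p(0)=1$, then $\sum_{x\in X}p(x)^2=\Omega(1/m)$.*

*Proof.* Write the sum as $\xi^2$. Interpolate $p$ at the $m$ upper points, and apply Lemma 4 in the variable $b^2(z-2)$. By Cauchy–Schwarz,

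$$\max_{|z|=1}|p(z)|=O\big(\xi\sqrt m\,e^{\pi\sqrt3\,b}\big).$$

Let $q$ be the interpolant of $p$ at the lower points $d_1,\dots,d_{b-1}$, with $q=0$ if $b=1$. Lemma 4 in the variable $z/\alpha$ gives $|q(0)|=O(\xi\sqrt b)$. Hermite's remainder formula reads

$$p(0)-q(0)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{p(z)}z\prod_{i<b}\frac{-d_i}{z-d_i}\,dz.$$

Since $d_i\le1/256$, the product has modulus at most $255^{-(b-1)}$. Also $e^{\pi\sqrt3}<255$. Therefore $1=p(0)=O(\xi\sqrt m)$. ∎

**Proposition 6.** *Fix $Z$, and suppose that every window contains at least $5\ell$ eigenvalues of $P^{-1}A$. Then $T(1/n)\ge m$ with probability at least $1-1/(2n)$ over $y$.*

*Proof.* We have $\Pr[|g_i|<1]<0.69$. So, except with probability $2m\cdot0.69^{5\ell}=o(1/n)$, every window contains some $\mu_i$ with $|g_i|\ge1$. Also $\|c\|_A^2=\sum_ig_i^2\le2n$, except with probability $e^{-\Omega(n)}$. By (5) and Lemma 5, the squared relative error at each step $t<m$ is $\Omega(1/(mn))=\Omega(n^{-5/3})$. This exceeds $n^{-2}$. ∎

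We now describe the spectrum for (6). Let $E_j\subset\mathbb R^n$ be the plane spanned by the vectors $(\cos jx_i)_i$ and $(\sin jx_i)_i$. These planes are mutually orthogonal, and $K/\lambda$ acts on $E_j$ as multiplication by

$$\kappa_j=\frac M{2jH}.$$

Note that $\kappa_J<1$ and $\kappa_j\le2\kappa_{j+1}$. Hence every interval $[x,2x]$ with $1\le x\le M/(2H)$ contains some $\kappa_j$.

Each draw of frequency $j$ adds $\beta uu^T$ to $P$, where $u$ is a uniform unit vector in $E_j$. Let $Y_j$ be the largest eigenvalue of the sum of these matrices $uu^T$, with $Y_j=0$ if there are no such draws. Then $P^{-1}A$ has an eigenvector in $E_j$ with eigenvalue

$$\psi_j=\frac{1+\kappa_j}{1+\beta Y_j}.$$

In the Poisson model the $\psi_j$ are independent, and frequency $j$ is drawn $2\kappa_j/N$ times on average.

**Lemma 7.** *Let $W=[\mu,\mu e^\eta]$ with $0<\eta\le1/2$. In the Poisson model:*

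1. *If $2\le\mu\le\min\{\max(N,\rho)/32,\ M/(8H)\}$, the expected number of $j$ with $\psi_j\in W$ is at least $\eta M/(32H\mu)-1$.*
2. *If in addition $\mu\le N/32$, the same bound holds when only undrawn frequencies $j$ are counted.*
3. *If $4/(1+\beta)\le\mu\le1/256$, the expected number of $j$ with $\psi_j\in W$ is at least $\eta s/(32H)-1$.*

*Proof.* The expectations depend only on the marginal laws, so we may couple the frequencies. Take one Poisson process of rate 1 on $[0,\infty)$, and mark its points with independent uniform unit vectors $u\in\mathbb R^2$. Let $Y(t)$ be the largest eigenvalue of $\sum uu^T$ over the points in $[0,t]$. Then

$$\tilde\psi_j=\frac{1+\kappa_j}{1+\beta Y(2\kappa_j/N)}$$

has the law of $\psi_j$. Since $Y$ is nondecreasing,

$$\tilde\psi_{j+1}\ge\frac j{j+1}\tilde\psi_j\ge e^{-1/j}\tilde\psi_j .$$

The sequence can therefore descend only slowly:

$$\text{if }\tilde\psi_{j_0}>2\mu\text{ and }\tilde\psi_{j_1}<\mu\text{ for some }j_1>j_0,\text{ then at least }\eta j_0-1\text{ terms lie in }W.\tag{7}$$

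To see this, take the first term after $j_0$ that is below $W$, and the last preceding term that is above $W$. Their indices differ by at least $\eta j_0$, and all terms between them lie in $W$.

For part 1, choose $\kappa_{j_0}\in[4\mu,8\mu]$, so that $j_0\ge M/(16H\mu)$. The event $\beta Y(2\kappa_{j_0}/N)>1$ requires at least $\max\{1,\rho/N\}$ points. By Markov's inequality its probability is at most $2\kappa_{j_0}/\max(N,\rho)\le1/2$. Outside this event $\tilde\psi_{j_0}>2\mu$, while always $\tilde\psi_J<2\le\mu$. Now apply (7).

For part 2, apply the argument for (7) to the deterministic sequence $1+\kappa_j$. It gives at least $\eta M/(16H\mu)-1$ indices with $1+\kappa_j\in W$. Each is undrawn with probability $e^{-2\kappa_j/N}\ge e^{-4\mu/N}\ge1/2$.

For part 3 we may assume $s\ge H$, as otherwise the bound is negative. Put $x=\mu(1+\beta)$, so that $4\le x\le N/128\le M/(4H)$. Choose $\kappa_{j_0}\in[2x,4x]$ and $\kappa_{j_1}\in[x/4,x/2]$. Put $t_0=2\kappa_{j_0}/N\le1/16$ and $t_1=2\kappa_{j_1}/N$.

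With probability $t_1e^{-t_0}\ge x/(4N)$, the process has one point in $[0,t_1]$ and none in $(t_1,t_0]$. In that case $Y(t_0)=Y(t_1)=1$, so $\tilde\psi_{j_0}>2\mu$ and $\tilde\psi_{j_1}<\mu$. Since $j_0\ge M/(8Hx)$, statement (7) bounds the expectation below by

$$\frac x{4N}\Big(\frac{\eta M}{8Hx}-1\Big)\ge\frac{\eta s}{32H}-1.\qquad∎$$

*Proof of Theorem 3.* (a) Since $T(1/n)\ge1$ almost surely, we may assume $\Phi\ge\ell^7$. Set

$$b=\max\{1,\lfloor a/\ell^4\rfloor\},\qquad Q=\min\{(M/b)^{1/3},\sqrt{N+\rho}\},\qquad m=\lfloor bQ/\ell^2\rfloor,\qquad\alpha=\frac1{256b^2}.$$

From $b\ge a/(2\ell^4)$ we get $bQ\ge\Phi/(2\ell^4)$. We claim that

$$Q\ge\ell^2,\qquad M/b^2\ge\ell^6,\qquad Mb^2/m^3\ge\ell^6.\tag{8}$$

If $b=1$, then $Q\ge\ell^3/2$ and $M\ge Q^3$. If $b\ge2$, then $b^2\ell^8\le a^2\le\min\{N+\rho,2M\}$. In either case the first two inequalities follow. The third follows from the definition of $m$. Consequently $b\le m\le M^{2/3}$ and $m\ge\Phi/(4\ell^6)\ge\Phi/\ell^7$.

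Write $U_i=[\mu,\mu e^\eta]$. Then $\mu\le3m^2/b^2\le3Q^2/\ell^4$ and $i/(\ell b^2\mu)\le\eta\le3/\ell$. So part 1 of Lemma 7 applies. By (8), the expected count in $U_i$ is at least

$$\Omega\Big(\frac{M\,i\,b^2}{\ell^2(2b^2+i^2)^2}\Big)-1=\Omega\Big(\frac1{\ell^2}\min\Big\{\frac M{b^2},\frac{Mb^2}{m^3}\Big\}\Big)-1=\Omega(\ell^4).$$

Lower windows exist only if $b\ge2$. For $D_i=[\mu,\mu e^\eta]$ we then have $\mu(1+\beta)\ge a^2/(256b^2)\ge4$ and $1/(b\ell)\le\eta\le2/\ell$. Since $s\ge a\ge b\ell^4$, part 3 of Lemma 7 gives an expected count of $\Omega(\ell^2)$.

In the Poisson model each count is a sum of independent indicators. By the Chernoff bound it is below $5\ell$ with probability $e^{-\Omega(\ell^2)}$. A union bound and (4) show that, in the original model, every window contains at least $5\ell$ eigenvalues with probability $1-o(1/n)$. Proposition 6 finishes the proof of (a).

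(b) Put $Q=\min\{M^{1/3},\sqrt N\}$, and assume $Q\ge\ell^3$, as otherwise there is nothing to prove. Take $b=1$ and $m=\lfloor Q/\ell^2\rfloor\ge Q/\ell^3$. Repeat the calculation for the upper windows, now using part 2 of Lemma 7. With probability $1-o(1/n)$, every window contains $1+\kappa_j$ for at least $5\ell$ undrawn frequencies $j$.

For each such $j$, fix an $A$-unit vector $v_j\in E_j\subseteq\operatorname{Range}(Z)^\perp$. Suppose a preconditioner $P'$ acts as $\sigma I$ on $\operatorname{Range}(Z)^\perp$. Then

$$v_j^TA\,p(P'^{-1}A)\,c=p\big((1+\kappa_j)/\sigma\big)\,v_j^TAc .$$

The proof of Proposition 6 now applies to the polynomial $p(x/\sigma)$. The event used there involves only $\|c\|_A$ and the numbers $v_j^TAc$. It therefore serves for all $P'$ at once. ∎

### 4.3 The Gaussian Kernel

The kernel (6) was chosen to have comparable trace at every spectral scale. When $s\ge\sqrt M$, the Gaussian kernel is just as hard for suitable data. Here $K$ and $ZZ^T$ need not commute, so we construct approximate eigenvectors. The proof is in the Appendix.

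**Theorem 8.** *Let $n$ be sufficiently large, $\lambda\ge n^{2/3}$ and $\sqrt M\le s\le M$. Let $k(x,x')=e^{-(x-x')^2/2}$. There are points $x_1,\dots,x_n\in\mathbb R$, depending only on $n,\lambda,s$, such that $s_\lambda(K)=O(N\ell^6)$ and the following holds for each $\lambda_p\ge\lambda$. With probability at least $1-1/n$ over the random Fourier features and an independent $y\sim\mathcal N(0,K+\lambda I)$, PCG with preconditioner (2) has*

$$T(1/n)\ge\sqrt{N(1+N/\rho)}\,\big/\,\ell^9 .$$

For $\rho\le N$ this matches Theorem 1, and the count is $\tilde\Theta(N/\sqrt\rho)$.

To compare with the guarantee of [3], fix an integer $C\ge1$. For a large integer $N$, take $s=N^{C+1}$, $M=N^{C+2}$, $n=M^3$ and $\lambda_p=\lambda$. Then $s\ge s_\lambda(K)^C$, yet $T(1/n)\ge N^{1-o(1)}\ge s_\lambda(K)^{1-o(1)}$. A guarantee of $O(\log(1/\epsilon))$ iterations would give $O(\log N)$.

## 5 Setting the Number of Features and the Ridge

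In the algorithm of [3], factoring the preconditioner takes $\Theta(ns^2)$ operations and each iteration takes $\Theta(n^2)$. We measure the cost by $ns^2+n^2\,T(1/n)$, which excludes forming $K$ and $Z$.

**Corollary 9.** *Let $\lambda=1$, and use $s\le n$ random Fourier features. Consider the cost achievable with probability $1-1/n$, in the worst case over normalized shift-invariant kernels and data.*

1. *With $\lambda_p=\lambda$ and the best $s$, this cost is $\tilde\Theta(n^{7/3})$. Unpreconditioned conjugate gradients has the same worst-case cost.*
2. *With the best $s$ and $\lambda_p\ge\lambda$, it is $\tilde\Theta(n^{11/5})$, attained at $s=\lceil n^{3/5}\rceil$ and $\lambda_p=n/s$.*

*Proof.* Here $M=n$. The lower bounds for a random $y$ yield a fixed hard $y$ by averaging.

If $\lambda_p=\lambda$ and $s\le n^{2/3}$, then $\Phi=\Omega(n^{1/3})$ and Theorem 3(a) applies. For larger $s$ we have $ns^2\ge n^{7/3}$. Theorem 1 at $s=\lceil n^{2/3}\rceil$ gives the matching upper bound. Without a preconditioner, use the remark after Theorem 1, and Theorem 3(b) with $s=1$ and $P'=I$.

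If $s\le n^{3/5}$, Theorem 3(b) gives $T(1/n)\ge n^{1/5}/\ell^3$ for every $\lambda_p$. For larger $s$ we have $ns^2\ge n^{11/5}$. Theorem 1 gives the upper bound at the stated parameters. ∎

These are worst-case prescriptions, and a particular dataset may prefer a smaller ridge. Indeed, raising $\lambda_p$ increased the iteration count on some of the datasets in [3].

## 6 Conclusions

For $1\le\lambda\le\lambda_p$ and $s\le n/\lambda$, formula (3) gives the worst-case iteration count of random Fourier features preconditioning, up to logarithms. Keeping $\lambda_p=\lambda$ can make the method polynomially slower than using no preconditioner. The choice $\lambda_p=n/s$ removes this worst-case loss. Any further polynomial improvement requires a preconditioner that is not scalar on the orthogonal complement of the features.

Our lower bounds assume exact arithmetic and accuracy $1/n$, and we make no claim that (3) is tight at constant accuracy. We also do not determine the logarithmic factors, or the worst case for the Gaussian kernel outside the range covered in Section 4.3.

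## Appendix: Proof of Theorem 8

The hypotheses give $N\le s$, $N^2\le M$ and $n\ge M^3$. Put

$$r=N\ell^4,\qquad\Lambda=2\ell,\qquad\Delta=\frac{2\ell}r,\qquad\zeta=\frac{\ell^2}r=\frac1{N\ell^2}.$$

### A.1 The Data

For $\tau\in[\Lambda/2,2\Lambda]$, define

$$w_\tau(x)=\frac1{1+e^{-\tau}\cosh(x/r)},\qquad S_\tau=\int_{\mathbb R}w_\tau .$$

We have $w_\tau\ge1/2$ on $|x|\le r\tau$, and $w_\tau\le\min\{1,2e^{\tau-|x|/r}\}$ everywhere. Hence $r\tau\le S_\tau\le3r\tau$. Differentiation gives $|w_\tau'|\le w_\tau/r$ and $0\le\partial_\tau w_\tau\le w_\tau$.

Since $\cos1>1/2$, the function $w_\tau$ is analytic on the strip $|\operatorname{Im}z|\le r$, where $|w_\tau(z)|\le2w_\tau(\operatorname{Re}z)$. Shifting the contour in $\hat w_\tau(\xi)=\int w_\tau(x)e^{-\mathrm i\xi x}dx$ gives

$$|\hat w_\tau(\xi)|\le2S_\tau e^{-r|\xi|}.\tag{9}$$

Write $w=w_\Lambda$ and $S=S_\Lambda$. Let $F$ be the distribution function of the density $w/S$, and take $x_i=F^{-1}((i-\tfrac12)/n)$.

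For $x\ge0$ we have $F(-x)=1-F(x)\le e^{\Lambda-x/r}$, so all $|x_i|\le4r\ell$. The empirical distribution function differs from $F$ by at most $\min\{1/(2n),F,1-F\}$. Integration by parts therefore gives, for every bounded Lipschitz $h$,

$$\Big|\frac1n\sum_ih(x_i)-\frac1S\int hw\Big|\le\frac{5r\ell}n\operatorname{Lip}(h).\tag{10}$$

To bound $s_\lambda(K)$, partition the points into $O(r\ell)$ unit intervals. Translate one such interval to $[-1/2,1/2]$ and expand

$$k(x,x')=e^{-x^2/2}e^{-x'^2/2}\sum_{j\ge0}\frac{(xx')^j}{j!}.$$

The terms with $j\le\ell$ give a matrix of rank at most $\ell+1$. The remaining terms give a positive semidefinite matrix of trace at most 1. So this diagonal block has statistical dimension at most $\ell+2$. Since $x/(x+\lambda)$ is concave, deleting the off-diagonal blocks cannot decrease $s_\lambda$. Hence $s_\lambda(K)=O(r\ell^2)=O(N\ell^6)$.

The iteration bound is trivial if $N<\ell^8$. From now on assume $N\ge\ell^8$.

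### A.2 Approximate Eigenvectors

Define

$$\kappa(\omega)=\sqrt{2\pi}\,(M/S)\,e^{-\omega^2/2}.$$

Call a frequency $\omega$ *free* if no drawn frequency is within distance $\Delta$ of it. Call a draw $(\omega,\theta)$ *isolated* if no other drawn frequency is within distance $\Delta$ of $\omega$. In this subsection we assume that all $s$ drawn frequencies lie in $[0,\ell]$.

**Lemma 10.** *Let $\omega\in[1,\ell]$ with $\kappa(\omega)\ge1$, and let $\tau\in[\Lambda/2,2\Lambda]$ with $e^{\tau-\Lambda}\le N$. Suppose either that $\omega$ is free, in which case set $\chi=0$ and $\theta=0$, or that $(\omega,\theta)$ is an isolated draw, in which case set $\chi=1$. Put $\phi=w_\tau/w$, $f(x)=\cos(\omega x+\theta)$ and $v=(\phi(x_i)f(x_i))_i$. Then, for every $i$,*

$$(Kv/\lambda)_i=\kappa(\omega)\,w_\tau(x_i)f(x_i)+O(\kappa(\omega)\zeta),$$

$$(ZZ^Tv/\lambda_p)_i=\chi\,\beta\,(S_\tau/S)\,f(x_i)+O(\zeta).$$

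*Moreover, $v^TPv=\Omega((1+\chi\beta)n)$.*

*Proof.* Let $f_t(x)=\cos(\omega_tx+\theta_t)$. The two left sides are

$$M\cdot\frac1n\sum_jk(x_i,x_j)\,(\phi f)(x_j)\qquad\text{and}\qquad2\beta\sum_tf_t(x_i)\cdot\frac1n\sum_j(f_t\,\phi f)(x_j).$$

We have $\phi\le N$ and $|\phi'|\le2\phi/r$, so each averaged function has Lipschitz constant $O(N\ell)$. By (10), replacing the averages by integrals changes either expression by $O(MN^2\ell^6/n)$. This is $O(\zeta)$, because $n\ge MN^4$ and $N\ge\ell^8$.

As $\phi w=w_\tau$, the first expression becomes the real part of

$$\frac{e^{\mathrm i(\omega x_i+\theta)}}{2\pi}\int\kappa(\omega+\xi)\,\hat w_\tau(\xi)\,e^{\mathrm i\xi x_i}\,d\xi .$$

Replacing $\kappa(\omega+\xi)$ by $\kappa(\omega)$ gives the stated main term. We have

$$|\kappa(\omega+\xi)/\kappa(\omega)-1|\le(\ell|\xi|+\xi^2)e^{\ell|\xi|}.$$

By (9), the error of this replacement is $O(\kappa(\omega)S_\tau\ell/r^2)=O(\kappa(\omega)\zeta)$.

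The second expression becomes $2\beta\sum_tf_t(x_i)\,S^{-1}\!\int w_\tau ff_t$. By (9), $S^{-1}\!\int w_\tau ff_t=O(e^{-r\Delta})=O(n^{-2})$ whenever $|\omega_t-\omega|\ge\Delta$. These terms contribute $O(M/n^2)=O(\zeta)$ in total. If $\chi=1$, one term remains, and for it $S^{-1}\!\int w_\tau f^2=S_\tau/(2S)+O(n^{-2})$. This proves the second estimate.

If $\chi=1$, that same feature gives

$$v^TPv\ge2\beta n\Big(\frac1n\sum_j(\phi f^2)(x_j)\Big)^2=\Omega(\beta n).$$

In both cases $v^TPv\ge\|v\|_2^2\ge\sum_j(w_\tau f)^2(x_j)$. This is $\Omega(n)$ by (10), since $w$ and $w_\tau$ are at least $1/2$ on $|x|\le r\Lambda/2$ and $\omega\ge1$. ∎

Since $P\succeq I$, for any real $\mu$ and any $v\ne0$ the matrix $P^{-1}A$ has an eigenvalue within $\|(A-\mu P)v\|_2/\|v\|_P$ of $\mu$. For $v$ as in Lemma 10 and $0<\mu\le2\kappa(\omega)$,

$$((A-\mu P)v)_i=\Big[(1-\mu)\phi(x_i)+\kappa(\omega)w_\tau(x_i)-\chi\mu\beta S_\tau/S\Big]f(x_i)+O(\kappa(\omega)\zeta).\tag{11}$$

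We make the bracket negligible in two ways. In both, $\omega\in[1,\ell]$ and $\kappa(\omega)\ge1$.

**Free frequencies.** Take $\tau=\Lambda/2$ and $\mu=1+\kappa(\omega)$. The bracket is $-\kappa(\omega)(\phi-w_\tau)$, and

$$0\le\phi-w_\tau=w_\tau e^{-\Lambda}\cosh(x/r)\le1/n.$$

Hence

$$\text{a free }\omega\text{ yields an eigenvalue }(1+\kappa(\omega))(1+O(\zeta)).\tag{12}$$

**Isolated draws.** For $\sigma\in[0,\Lambda]$, define

$$R(\sigma)=\frac{S_{\Lambda+\sigma}}S\in[1,6],\qquad\mu(\sigma)=\frac1{1+\beta R(\sigma)e^{-\sigma}},\qquad\kappa_*(\sigma)=(1-\mu(\sigma))(e^\sigma-1).$$

With $\tau=\Lambda+\sigma$ we have the exact identities

$$\phi=e^\sigma-(e^\sigma-1)w_\tau,\qquad(1-\mu)e^\sigma=\mu\beta R.$$

So the bracket in (11) vanishes when $\chi=1$ and $\kappa(\omega)=\kappa_*(\sigma)$. The second identity also gives

$$\beta\mu-1\le\kappa_*\le6\beta\mu,\tag{13}$$

and it shows that $e^\sigma\le N$ when $\mu\le1/256$. For such $\mu$, the eigenvalue error is $O(\kappa_*\zeta/\sqrt\beta)$. Hence

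$$\text{an isolated draw with }\kappa(\omega)=\kappa_*(\sigma)\text{ yields an eigenvalue }\mu(\sigma)\big(1+O(\sqrt\beta\,\zeta)\big).\tag{14}$$

Finally, $0\le R'/R\le1$. Therefore, for $\sigma>0$ with $\mu(\sigma)\le1/2$,

$$(\ln\mu)'=(1-\mu)(1-R'/R)\in[0,1],\qquad(\ln\kappa_*)'\ge1-\mu\ge\tfrac12 .\tag{15}$$

### A.3 Filling the Windows

Use the windows for

$$b=\max\{1,\lfloor\sqrt\beta/\ell^4\rfloor\},\qquad m=\lfloor b\sqrt N/\ell^4\rfloor,\qquad\alpha=8/\beta .$$

Then $b\le m$, and each of $b^2$, $m$ and $m^2/b^2$ is at most $N/\ell^8$. If $b\ge2$, then $\alpha b^2\le1/256$. Also $m\ge\sqrt{N(1+\beta)}/(6\ell^8)$, which exceeds the claimed bound. By Proposition 6, it suffices to place $5\ell$ eigenvalues in every window with probability $1-o(1/n)$.

Divide each window into $\lceil5\ell\rceil$ equal parts, and call the middle third of each part a *target*. We will find an eigenvalue in the interior of every part. The *logarithmic length* of an interval $[u,v]$ is $\ln(v/u)$.

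All values of $\kappa$ used below lie in $[1,48N/\ell^8]$. Since $\kappa(1)\ge N/(6\ell^5)$ and $\kappa(\ell)<1$, they are attained at frequencies in $(1,\ell)$. There $|(\ln\kappa)'|\le\ell$. So an interval of such values with logarithmic length $\eta$ corresponds to a frequency interval of length at least $\eta/\ell$. That interval contains at least $\eta N\ell^2/6-1$ disjoint *cells* of length $3\Delta$.

In the Poisson model the drawn frequencies have intensity $S\kappa(\omega)/(\pi N)$. The mean number of draws in a cell, or in its middle third, is therefore $\Theta(\ell^2\kappa/N)=o(1)$.

**Targets in $U_i$.** The values $\kappa=\mu-1$, for $\mu$ in the target, lie in $[1,5N/\ell^8]$. The target and this interval of values both have logarithmic length

$$\Omega\Big(\frac i{\ell^2(b^2+i^2)}\Big)=\Omega\Big(\frac1{\ell^2(b^2+m)}\Big)=\Omega(\ell^6/N).$$

This gives $\Omega(\ell^8)$ cells, each independently empty with probability at least $1/2$. The midpoint of an empty cell is free. Since $\zeta=o(\ell^6/N)$, the eigenvalue supplied by (12) lies in the interior of the part containing the target.

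**Targets in $D_i$.** Here $b\ge2$, and the target has logarithmic length $\Omega(1/(i\ell^2))$. We have $\mu(0)=1/(1+\beta)<\alpha$ and $\mu(\Lambda)>1/2$, so $\mu(\sigma)$ traverses the target. By (15), the corresponding values $\kappa_*(\sigma)$ fill an interval of logarithmic length $\Omega(1/(i\ell^2))$. By (13), they lie in $[7i^2,48b^2]$.

This gives $\Omega(N/i)$ cells. Independently, each has exactly one draw in its middle third and none elsewhere with probability $\Omega(\ell^2i^2/N)$. Such a cell therefore exists except with probability $e^{-\Omega(\ell^2)}$, and its draw is isolated. The relative error in (14), divided by the logarithmic length of the target, is

$$O(\sqrt\beta\,\zeta\,b\,\ell^2)=O\Big(\frac\beta{N\ell^4}\Big)=o(1).$$

So this eigenvalue also lies in the interior of the required part.

There are $O(m\ell)$ targets. By a union bound and (4), suitable cells exist for all of them in the original model, except with probability $o(1/n)$. Some drawn frequency exceeds $\ell$ with probability at most $2se^{-\ell^2/2}=o(1/n)$. Outside these events, (12) and (14) put at least $5\ell$ eigenvalues in every window, and Proposition 6 completes the proof. ∎
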